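# Awareness Logic: Optimal Transformations between Kripke Lattices, Syntactic and Semantic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heifetz–Meier–Schipper (HMS) models, Kripke lattice models and propositionally determined Fagin–Halpern (FH) models are equivalent for the language of explicit knowledge. We determine how large the equivalent models must be, over an infinite set of atoms. For a fixed number $k\ge2$ of agents, every HMS model with $n$ states in its top space is represented by a partitional Kripke lattice or FH model with $O(nk^n)$ worlds, and $\Omega(nk^n)$ worlds are sometimes necessary. This corrects Belardinelli and Rendsvig's claim that the top space itself suffices. It also improves Halpern and Rêgo's construction, whose size grows with the number of state-spaces. The exponential cost is due to symmetry. For every combination of seriality, reflexivity, transitivity and Euclideanness that does not entail symmetry, the worst case is exactly $n$ worlds for Kripke lattices and $\Theta(n^2)$ for FH models. Conversely, representing a partitional model with $n$ worlds takes exactly $n2^{kn}$ HMS states in the worst case.

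## 1 Introduction

An agent may fail to know a fact because her information does not settle it, or because she lacks the concepts needed to state it. Logic and game theory treat the first failure as uncertainty and the second as unawareness.

Two traditions model the distinction. The syntactic one, begun by Fagin and Halpern [4], adds to a Kripke model a list of the formulas each agent is aware of. The semantic one, represented by Heifetz, Meier and Schipper [8,9], uses a lattice of state-spaces that describe the same situations in more or less detail. Belardinelli and Rendsvig [1] place *Kripke lattice models* between the two. Their main theorem says that HMS models, partitional Kripke lattice models and partitional propositionally determined FH models can be transformed into each other, preserving the language $\mathcal L$ of explicit knowledge.

Such a theorem lets a modeler change framework, provided the new model is of manageable size. Two transformations from HMS models to partitional models have been proposed. Halpern and Rêgo [7, Thm. 3.2], extending Halpern [6], index the state-spaces by the sets of atoms and make every state of every space a world. From $n$ top states and $m$ atoms they obtain up to $n2^m$ worlds, and from infinitely many atoms they obtain uncountably many.

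The transformation of [1] uses only the $n$ top states. However, its accessibility relations need not be symmetric, contrary to Proposition 19 there (see Remark 13 below). Later work by Belardinelli and Schipper [2] and Kubono [10] treats implicit knowledge in HMS models equipped with additional partitions, so that the top space is partitional by assumption.

In this paper we strengthen the equivalence theorem by finding transformations of optimal size. Table 1 summarizes the bounds.

| Required properties of the relations | Kripke lattice models | FH models |
|---|---|---|
| Do not entail symmetry (e.g. K, S4, KD45) | $n$ | $\Theta(n^2)$ |
| Entail symmetry (e.g. KB, S5), $k=1$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Entail symmetry, $k\ge2$ | $\Theta(nk^n)$ | $\Theta(nk^n)$ |

*Table 1. Worst-case number of worlds needed to represent an HMS model with $n$ top states, for a fixed number $k$ of agents and infinitely many atoms. The properties range over seriality, reflexivity, transitivity, Euclideanness and symmetry. FH models are propositionally determined.*

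First, we identify the finite Kripke lattice models that correspond to HMS models with no growth of the top space. We call them *anchored*.

Second, for $k\ge2$ we turn any anchored model with $n$ worlds into a partitional one with at most $2nk^n$ worlds. The bound depends neither on the atoms nor on the lattice of the original HMS model.

Third, for $n\ge k\ge2$ we exhibit an HMS model with $n$ top states for which every symmetric representation has at least $nk^{n-k-1}$ worlds. So no other choice of relations on the top space can repair the transformation of [1].

Fourth, we settle the non-symmetric cases and the direction from partitional models to HMS models.

To our knowledge, these are the first nontrivial lower bounds for transformations between these classes. We borrow the basic transformations of Section 4 from [1], and the back-and-forth analysis of explicit knowledge from van Ditmarsch, French, Velázquez-Quesada and Wáng [3]. The encoding of partitions by rooted forests is familiar from union–find algorithms [5].

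Sections 2 and 3 present the models. Section 4 moves between HMS models and anchored Kripke lattices. Section 5 gives the transformation to partitional models, and Section 6 the matching lower bound. Section 7 treats models without symmetry, Section 8 collects the results in the main theorem, and Section 9 concludes.

Throughout, $Ag=\{1,\dots,k\}$ with $k\geq1$, and $At$ is a countably infinite set of atoms.

## 2 The HMS Model

This section recalls the language and the HMS model, in the generality of [1].

**Definition 1.** With $p\in At$ and $a\in Ag$, the language $\mathcal L$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi .$$
Let $At(\varphi)$ be the set of atoms in $\varphi$. Say that $\varphi$ is **over** $X$ if $At(\varphi)\subseteq X$.

**Definition 2.** An **HMS model** $\mathsf M$ consists of the following.

- A complete lattice $(\mathcal S,\preceq)$ of disjoint non-empty **state-spaces**, with top space $T$. The space containing the state $s$ is $S(s)$.
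- Surjective, commuting **projections** from $S'$ to $S$ for $S\preceq S'$, equal to the identity when $S=S'$. The images of a state $s$ and a set $D$ in $S$ are written $s_S$ and $D_S$. For $D\subseteq S$, let $D^\uparrow=\{s: S(s)\succeq S,\ s_S\in D\}$.
- For each atom $p$, a base space $S_p$ and a set $D_p\subseteq S_p$. Let $At(S)=\{p:S_p\preceq S\}$.
- For each agent $a$, a **possibility correspondence** $\Pi_a$ from states to sets of states, satisfying:

  **Conf** $\;\Pi_a(s)\subseteq S$ for some $S\preceq S(s)$.

  **Gref** $\;s\in\Pi_a(s)^\uparrow$.

  **Stat** $\;s'\in\Pi_a(s)$ implies $\Pi_a(s')=\Pi_a(s)$.

  **PPI** $\;$If $S\preceq S(s)$, then $\Pi_a(s)^\uparrow\subseteq\Pi_a(s_S)^\uparrow$.

  **PPK** $\;$If $\Pi_a(s)\subseteq S'$ and $S\preceq S'$, then $\Pi_a(s)_S=\Pi_a(s_S)$.

By Gref, $\Pi_a(s)$ is non-empty, so it lies in a unique space, which we denote $\sigma_a(s)$. This space is the vocabulary available to the agent at $s$.

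**Definition 3.** In an HMS model, $\top$ holds at all states, conjunction is classical, and

- $s\vDash p$ iff $s\in D_p^\uparrow$;
- $s\vDash\neg\varphi$ iff $\varphi$ is over $At(S(s))$ and $s\nvDash\varphi$;
- $s\vDash K_a\varphi$ iff $s'\vDash\varphi$ for all $s'\in\Pi_a(s)$.

Each formula $\varphi$ defines a set $D^\uparrow$, where $D$ is a subset of the space $\sup\{S_p:p\in At(\varphi)\}$ [8,9]. We use this fact in the following form.

**Lemma 4** ([8,9]). *If $s\vDash\varphi$, then $\varphi$ is over $At(S(s))$. If $S\preceq S(s)$ and $\varphi$ is over $At(S)$, then $s\vDash\varphi$ iff $s_S\vDash\varphi$.*

## 3 Kripke Lattice Models and FH Models

**Definition 5.** A **Kripke lattice model** is given by a tuple $\mathsf K=(W,R,V,\alpha)$, where $(W,R,V)$ is a Kripke model and the **awareness sets** $\alpha_a(w)\subseteq At$ satisfy

**Mon** $\;v\in R_a(w)$ implies $\alpha_a(w)\subseteq\alpha_a(v)$.

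Its lattice consists of a copy $\{w_X:w\in W\}$ of the Kripke model for each $X\subseteq At$, with awareness maps $\pi_a(w_X)=w_{X\cap\alpha_a(w)}$. We call the elements of $W$ its **worlds**.

Satisfaction at worlds is classical for atoms and connectives, and
$$w\vDash K_a\varphi\quad\text{iff}\quad\text{for all }v\in R_a(w):\ \varphi\text{ is over }\alpha_a(w)\text{ and }v\vDash\varphi .$$
The copy $w_X$ satisfies $\varphi$ iff $\varphi$ is over $X$ and $w\vDash\varphi$.

This is the definition of [1] in compact form. The conditions *Downwards* and *No Surprises* there say that $\pi_a$ has the displayed shape, and *Introspective Idempotence* then amounts to Mon. The satisfaction clauses agree by induction on formulas.

**Definition 6.** A (propositionally determined) **FH model** is a tuple $(W,R,V,\alpha)$ as above in which $v\in R_a(w)$ implies $\alpha_a(w)=\alpha_a(v)$. Here $w\vDash K_a\varphi$ iff $\varphi$ is over $\alpha_a(w)$ and holds throughout $R_a(w)$.

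The two clauses for $K_a$ agree whenever $R_a(w)\neq\emptyset$. We call a model serial, symmetric, and so on, if all its relations are, and **partitional** if they are equivalence relations. Under symmetry, Mon makes $\alpha_a$ constant along $R_a$. In particular, partitional Kripke lattice models and partitional FH models are given by the same tuples, with the same satisfaction at worlds.

### 3.1 Equivalence and Representation

**Definition 7.** The **top points** of an HMS model are the states in $T$. Those of a Kripke lattice or FH model are its worlds. Top points $x,y$ are **$X$-equivalent**, written $x\equiv_Xy$, if they satisfy the same formulas over $X$.

A model $\mathsf N'$ **represents** $\mathsf N$ if each top point of $\mathsf N$ is $At$-equivalent to a top point of $\mathsf N'$.

Representation also accounts for the lower states. Suppose a Kripke lattice model represents $\mathsf M$, and let $s$ be any state of $\mathsf M$. Take a top state projecting to $s$ and a world $w$ equivalent to it. By Lemma 4, $s$ and $w_{At(S(s))}$ satisfy exactly the same formulas, which is the form of equivalence used in [1, Prop. 26].

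The next lemma is the Hennessy–Milner argument for awareness bisimulation [3, Prop. 13].

**Lemma 8.** *Let $w,w'$ be worlds of finite Kripke lattice or FH models, with $w\equiv_Xw'$ and $R_a(w)\ne\emptyset$. Then $X\cap\alpha_a(w)=X\cap\alpha'_a(w')$. Calling this set $Y$, each world in $R_a(w)$ is $Y$-equivalent to one in $R'_a(w')$, and vice versa.*

*Proof.* The formula $\neg K_a\neg\top$ shows that $R'_a(w')\neq\emptyset$. At a world with $a$-successors, $K_a(p\vee\neg p)$ holds iff $p$ is in $a$'s awareness set. This gives the first claim.

Suppose $v\in R_a(w)$ is $Y$-equivalent to no world of the finite set $R'_a(w')$. Then some conjunction $\psi$ over $Y$ is true at $v$ and false throughout $R_a'(w')$. So $K_a\neg\psi$ holds at $w'$ and fails at $w$, a contradiction. The other direction is symmetric. ∎

### 3.2 Anchored Models

**Definition 9.** A world $u$ is **$a$-settled** if $u\in R_a(u)$ and $R_a(v)=R_a(u)$ for all $v\in R_a(u)$.

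A finite Kripke lattice model is **anchored** if for all $a$ and $w$ there is an $a$-settled world $t_a(w)$ with
$$w\equiv_{\alpha_a(w)}t_a(w).$$
We fix such **anchors**, taking $t_a(w)=w$ when $w$ is $a$-settled.

Thus the agent's relation need not be partitional, but every world looks to her like one at which it is. We use three facts without further mention:

- If $u$ is $a$-settled, so is every $v\in R_a(u)$, and $\alpha_a(v)=\alpha_a(u)$ by Mon.
- Anchored models are serial, since $w\equiv_\emptyset t_a(w)$.
- In an anchored model, $\alpha_a(w)\subseteq\alpha_a(t_a(w))$, by Lemma 8.

Every finite partitional model is anchored.

*Remark 10.* Suppose that for each $a$ the set $R_a(w)$ does not depend on $w$. Then the truth of $K_a\varphi$ at $w$ depends on $w$ only through whether $\varphi$ is over $\alpha_a(w)$. Hence $w\equiv_Xw'$ whenever the two worlds agree on the atoms in $X$ and $X\cap\alpha_a(w)=X\cap\alpha_a(w')$ for all $a$.

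## 4 Moving between HMS Models and Anchored Kripke Lattices: Transformations

This section shows that HMS models with at most $n$ top states and anchored models with at most $n$ worlds represent each other. Later sections can then work with anchored models alone.

### 4.1 From HMS Models to Kripke Lattice Models

We use the relations and valuation of the $L$-transform of [1], and read awareness off the top space.

**Definition 11.** For an HMS model $\mathsf M$, let $L(\mathsf M)=(T,R,V,\alpha)$, where
$$R_a(w)=\{v\in T:v_{\sigma_a(w)}\in\Pi_a(w)\},\qquad V(p)=T\cap D_p^\uparrow,\qquad\alpha_a(w)=At(\sigma_a(w)).$$

**Proposition 12.** *$L(\mathsf M)$ is a reflexive and transitive Kripke lattice model, and each $w\in T$ satisfies the same formulas in $\mathsf M$ and $L(\mathsf M)$. If $T$ is finite, $L(\mathsf M)$ is anchored.*

*Proof.* Fix $a$ and $w\in T$, and let $S=\sigma_a(w)$. By surjectivity, $R_a(w)_S=\Pi_a(w)$.

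Let $v\in R_a(w)$. By Stat, $\Pi_a(v_S)=\Pi_a(w)$. So PPI gives $\Pi_a(v)\subseteq\Pi_a(w)^\uparrow$, and hence $\sigma_a(v)\succeq S$. Now PPK gives $\Pi_a(v)_S=\Pi_a(w)$. Thus
$$\sigma_a(v)\succeq S\quad\text{and}\quad R_a(v)_S=\Pi_a(w).\tag{1}$$
This yields Mon and transitivity. Reflexivity is Gref.

*Satisfaction:* We use induction on formulas. As $At(T)=At$, only the case $K_a\psi$ needs an argument. If $\psi$ is not over $At(S)$, then $K_a\psi$ fails in both models. Otherwise, by Lemma 4, $\psi$ holds throughout $\Pi_a(w)=R_a(w)_S$ iff it holds throughout $R_a(w)$, and the induction hypothesis applies.

*Anchors:* Choose $v\in R_a(w)$ with $R_a(v)$ minimal under inclusion. By transitivity and minimality, $R_a(u)=R_a(v)$ for all $u\in R_a(v)$. So all these $u$ are $a$-settled. By Gref and (1), one of them has $u_S=w_S$. Lemma 4 then gives $w\equiv_{\alpha_a(w)}u$. ∎

*Remark 13.* The relations of $L(\mathsf M)$ need not be symmetric. Take one agent, and two spaces $T=\{w,v\}\succ\{s\}$ with all atoms based at $T$. Let $\Pi(v)=\{v\}$ and $\Pi(w)=\Pi(s)=\{s\}$. The five HMS properties hold, yet $v\in R(w)$ and $w\notin R(v)$.

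The symmetry argument in [1, Prop. 19] infers membership in $\Pi_a(v)$ from membership in a projection of $\Pi_a(v)$. That step fails when the projection merges states. The completeness theorem for partitional Kripke lattices in [1] still holds, since, as noted there, it also follows from [7].

### 4.2 From Kripke Lattice Models to HMS Models

We modify the $H$-transform of [1] in two ways. We keep only the vocabularies that are needed, and we merge equivalent worlds, as in the canonical model of [9]. Merging is what allows the input to be non-partitional.

**Definition 14.** Let $\mathsf K$ be anchored. Let $\mathcal X$ be a family of subsets of $At$ that is closed under arbitrary intersections and contains $At$ and all sets $\alpha_a(w)$.

The model $H_{\mathcal X}(\mathsf K)$ has, for each $X\in\mathcal X$, the space $S_X=\{[w]_X:w\in W\}$ of $\equiv_X$-classes, tagged with $X$. The spaces are ordered by inclusion of indices, with projections $[w]_X\mapsto[w]_Y$. The atom $p$ is based at $S_X$ for the least $X\in\mathcal X$ containing $p$, with $D_p=\{[w]_X:w\in V(p)\}$. Finally,
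$$\Pi_a([w]_X)=\{[v]_Y:v\in R_a(w)\},\qquad\text{where }Y=X\cap\alpha_a(w).$$

**Proposition 15.** *$H_{\mathcal X}(\mathsf K)$ is an HMS model, and $[w]_X$ satisfies the same formulas as $w_X$.*

*Proof.* The spaces form a complete lattice with $At(S_X)=X$. By Lemma 8, $\Pi_a$ is well-defined. Conf is immediate.

*Gref and Stat:* Let $u=t_a(w)$. Then $w\equiv_Yu$ and $Y\subseteq\alpha_a(u)$, so Lemma 8 gives
$$\Pi_a([w]_X)=\{[v]_Y:v\in R_a(u)\}.$$
This set contains $[u]_Y=[w]_Y$, which proves Gref. Each $v\in R_a(u)$ has $R_a(v)=R_a(u)$ and $Y\subseteq\alpha_a(v)$, so $\Pi_a([v]_Y)$ is the same set. This proves Stat.

*PPI and PPK:* For $Z\subseteq X$ in $\mathcal X$, the set $\Pi_a([w]_Z)$ is by definition the projection of $\Pi_a([w]_X)$ to $S_{Z\cap Y}$. This gives PPI, and for $Z\subseteq Y$ it is PPK.

*Satisfaction:* We use induction on formulas. In the modal case, $[w]_X\vDash K_a\psi$ iff for all $v\in R_a(w)$, $\psi$ is over $X\cap\alpha_a(w)$ and $v\vDash\psi$. By seriality, this says that $\psi$ is over $X$ and $w\vDash K_a\psi$. The other cases are immediate. ∎

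**Proposition 16.** *Every anchored model with $n$ worlds is represented by an HMS model with at most $n$ top states and at most $n2^{kn}$ states in all. For some partitional model with $n$ worlds, fewer states do not suffice.*

*Proof.* For the upper bound, let $\mathcal X$ consist of the intersections of subfamilies of the $kn$ sets $\alpha_a(w)$.

For the lower bound, let $|W|=n$ and let each $R_a$ be the identity. Take distinct atoms $q_w$ and $p_{a,w}$. Make $q_w$ true exactly at $w$, and put $\alpha_a(w)=At\setminus\{p_{a,w}\}$.

In a representing HMS model, let $s_w$ be a top state equivalent to $w$. The formulas $K_a(p\vee\neg p)$ show that $At(\sigma_a(s_w))=\alpha_a(w)$. Since $At(S\wedge S')=At(S)\cap At(S')$, the meets of subfamilies of these $kn$ spaces are $2^{kn}$ distinct spaces. Each of them has all atoms $q_w$ defined, so in each the $n$ states $s_w$ have distinct projections. ∎

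## 5 Moving to Partitional Models: The Forest Transformation

To make an anchored model partitional, we would like to place each world $w$ in the $a$-cell of its anchor. This is harmless only for vocabularies that cannot tell $w$ from $t_a(w)$. We therefore keep several copies of the model, and record in each which worlds have been identified.

Two observations keep the number of copies small. A copy need only record a partition of $W$, rather than a vocabulary. And each block can be handled through a single representative, so that each world is linked to at most one of its anchors.

Fix an anchored model $\mathsf K$ with $n$ worlds. Let $N$ be the set of worlds that are settled for at least one agent. All anchors lie in $N$.

**Definition 17.** For a partial function $f$ from $W$ to $Ag$, let $P_f$ be the partition of $W$ generated by the pairs $(w,t_{f(w)}(w))$ for $w\in\operatorname{dom}f$. Call $f$ a **forest** if

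**F1** $\;$no $w\in\operatorname{dom}f$ is $f(w)$-settled;

**F2** $\;$at most one world of $\operatorname{dom}f$ lies outside $N$;

**F3** $\;$each block of $P_f$ has exactly one world outside $\operatorname{dom}f$, its **root**.

Let $\mathcal P$ be the set of partitions generated by forests, and fix a generating forest $f_P$ for each $P\in\mathcal P$. The discrete partition $\Delta$ is generated by the empty forest only. Put
$$W^*=\{(w,P)\in W\times\mathcal P: w\in N\text{ or }P=\Delta\}.$$

For $(w,P)\in W^*$, define its **$a$-step** $(u,Q)$ as follows. If $w$ is $a$-settled, let $(u,Q)=(w,P)$. Otherwise, let $r$ be the root of $w$'s block under $f_P$, let $u=t_a(r)$, and obtain $Q$ from $P$ by merging the blocks of $r$ and $u$.

Say that $X\subseteq At$ **fits** a partition if any two worlds in the same block are $X$-equivalent. Fitting is inherited by subsets of $X$ and by finer partitions.

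**Lemma 18.** *Let $(u,Q)$ be the $a$-step of $(w,P)\in W^*$. Then:*

1. *$u$ is $a$-settled, $P$ refines $Q$, and $w,u$ lie in one block of $Q$;*
2. *$Q\in\mathcal P$;*
3. *if $X$ fits $P$ and $X\subseteq\alpha_a(w)$, then $X$ fits $Q$.*

*Proof.* Item 1 holds by construction. Items 2 and 3 are trivial if $Q=P$, so assume that $r$ and $u$ lie in different blocks of $P$.

For item 2, the function $f=f_P\cup\{r\mapsto a\}$ generates $Q$. It satisfies F1 because $t_a(r)\ne r$. It satisfies F3, the root of the merged block being the old root of $u$'s block.

If $P=\Delta$, then F2 is clear. If $P\neq\Delta$, then $w\in N$. A world outside $N\cup\operatorname{dom}f_P$ occurs in no generating pair and so forms a singleton block. Hence $r\in N$, and F2 is inherited from $f_P$.

For item 3, $w\equiv_Xr$ gives $X\subseteq\alpha_a(r)$ by Lemma 8. So $r\equiv_Xt_a(r)=u$, and $X$ fits the merged block. ∎

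**Definition 19.** The **forest transform** of $\mathsf K$ is $F(\mathsf K)=(W^*,R^*,V^*,\alpha^*)$, where $(w,P)\in V^*(p)$ iff $w\in V(p)$.

If $(w,P)$ has $a$-step $(u,Q)$, its **$a$-label** is the pair $(R_a(u),Q)$. Two worlds are $R^*_a$-related iff they have the same $a$-label, and
$$\alpha^*_a(w,P)=\{p\in\alpha_a(u):\{p\}\text{ fits }Q\}.$$

Since $u\in R_a(u)$ and $\alpha_a$ is constant on $R_a(u)$, the set $\alpha_a^*(w,P)$ depends only on the label. So $F(\mathsf K)$ is a partitional Kripke lattice model and an FH model.

Let $B_n$ be the Bell number, that is, the number of partitions of an $n$-element set.

**Proposition 20.** *$F(\mathsf K)$ represents $\mathsf K$. It has at most $n\cdot\min(2k^n,B_n)$ worlds if $k\ge2$, and at most $n^2$ worlds if $k=1$.*

*Proof.* *Size:* Let $l=|W\setminus N|$, so $l<n$. By F1, a forest has at most $k$ options at each world of $N$, counting "undefined". By F2, it has at most $1+kl$ options on all of $W\setminus N$. Hence
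$$|\mathcal P|\le(1+kl)\,k^{n-l}.$$
For $k\ge2$ we have $kl\le k^l$, so this is at most $2k^n$. For $k=1$ it is at most $n$. Also $|\mathcal P|\le B_n$ and $|W^*|\le n|\mathcal P|$.

*Representation:* We show by induction on $\varphi$ that, for all $(w,P)\in W^*$,
$$\text{if }At(\varphi)\text{ fits }P,\text{ then}\quad(w,P)\vDash\varphi\ \text{ iff }\ w\vDash\varphi .$$
This suffices, as every set fits $\Delta$. Atoms and connectives are immediate. Let $\varphi=K_a\psi$, let $X=At(\psi)$ fit $P$, and let $(u,Q)$ be the $a$-step of $(w,P)$.

We first check that
$$X\subseteq\alpha_a(w)\quad\text{iff}\quad X\subseteq\alpha^*_a(w,P).\tag{2}$$
If $X\subseteq\alpha_a(w)$, then $X$ fits $Q$ by Lemma 18. So $w\equiv_Xu$, and Lemma 8 gives $X\subseteq\alpha_a(u)$. Hence $X\subseteq\alpha_a^*(w,P)$. Conversely, if $p\in\alpha^*_a(w,P)$, then $w\equiv_{\{p\}}u$ and $p\in\alpha_a(u)$, so $p\in\alpha_a(w)$.

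If the inclusions in (2) fail, $K_a\psi$ is false on both sides. So assume that they hold. Then $X$ fits $Q$.

Let $(w',P')$ have the same $a$-label as $(w,P)$, with $a$-step $(u',Q)$. Since $P'$ refines $Q$, the set $X$ fits $P'$. By the induction hypothesis and Lemma 18,
$$(w',P')\vDash\psi\quad\text{iff}\quad w'\vDash\psi\quad\text{iff}\quad u'\vDash\psi .$$
Here $u'\in R_a(u')=R_a(u)$. Conversely, every $v\in R_a(u)$ occurs as such a $u'$, because $(v,Q)$ lies in $W^*$, is its own $a$-step, and has the label $(R_a(u),Q)$.

Therefore $(w,P)\vDash K_a\psi$ iff $\psi$ holds throughout $R_a(u)$. As $X\subseteq\alpha_a(u)$, this is equivalent to $u\vDash K_a\psi$. As $w\equiv_Xu$, it is equivalent to $w\vDash K_a\psi$. ∎

For infinite top spaces there is no growth. Here it is enough to apply Halpern and Rêgo's idea of using states as worlds [7] to the reachable states.

**Proposition 21.** *An HMS model with infinite top space $T$ is represented by a partitional model with $|T|$ worlds.*

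*Proof.* Let $W$ be the least set of states that contains $T$ and includes $\Pi_a(s)$ for all $s\in W$ and all $a$. Every space has at most $|T|$ states, so $|W|=|T|$. Relate $s$ and $s'$ by $R_a$ iff $\Pi_a(s)=\Pi_a(s')$. Put $\alpha_a(s)=At(\sigma_a(s))$ and $V(p)=W\cap D_p^\uparrow$.

By induction, the two models agree at $s$ on all formulas over $At(S(s))$. In the case $K_a\psi$, both sides fail unless $\psi$ is over $\alpha_a(s)$. If it is, the induction hypothesis applies throughout $R_a(s)$, by Conf. Now $R_a(s)$ includes $\Pi_a(s)$ by Stat, and projects into $\Pi_a(s)$ by Gref. Lemma 4 completes the case. ∎

## 6 The Cost of Symmetry

We now show that the number of copies cannot be substantially reduced. In the model below, there are many ways to lose awareness along a path. In a symmetric model each such path can be walked backwards, and this forces different paths to end in different worlds.

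**Definition 22.** Let $n\ge k\ge2$, $I=\{1,\dots,n-k\}$ and $J=\{2,\dots,k\}$. Let $\mathcal F$ be the set of the $k^{n-k}$ partial functions from $I$ to $J$. Choose distinct atoms $q$ and $p_f$ for $f\in\mathcal F$.

The model $\mathsf K_{n,k}$ has the $n$ worlds
$$W=\{v\}\cup\{u_j:j\in J\}\cup\{w_i:i\in I\}.$$
The atom $q$ is true exactly at $v$, and all other atoms are false everywhere. For all $x\in W$, let $R_1(x)=W$ and $\alpha_1(x)=At$. For $j\in J$, let $R_j(x)=\{u_j,v\}$ for all $x$, and
$$\alpha_j(v)=\alpha_j(u_j)=At,\qquad\alpha_j(u_l)=\{q\}\ \ (l\ne j),\qquad\alpha_j(w_i)=\{q\}\cup\{p_f:f(i)=j\}.$$

**Lemma 23.** *$\mathsf K_{n,k}$ is an anchored Kripke lattice model.*

*Proof.* Mon holds because each agent is aware of all atoms at her accessible worlds. Every world is $1$-settled, and $u_j$ and $v$ are $j$-settled.

Let $x\notin\{u_j,v\}$ and $X=\alpha_j(x)$. All atoms are false at both $x$ and $u_j$. At both worlds, agents $1$ and $j$ are aware of all of $X$, and every other agent is aware of exactly the subset $\{q\}$ of $X$. By Remark 10, $x\equiv_Xu_j$. ∎

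**Proposition 24.** *Let $\mathsf K'$ be a symmetric Kripke lattice or FH model with a world that is $At$-equivalent to the world $v$ of $\mathsf K_{n,k}$. Then $\mathsf K'$ has at least $(n+k^2-k)\,k^{n-k-1}$ worlds.*

*Proof.* We may assume that $\mathsf K'$ is finite. Let $y_0\equiv_{At}v$.

*Walking forwards.* Let $f\in\mathcal F$ have domain $\{i_1<\dots<i_d\}$, and write $j_s=f(i_s)$. Put
$$Y_0=At,\qquad Y_s=Y_{s-1}\cap\alpha_{j_s}(w_{i_s}),\qquad Y_f=Y_d .$$
Every $Y_s$ contains $q$, and $p_g\in Y_f$ iff $g\supseteq f$.

In $\mathsf K_{n,k}$, agent $1$ leads from $v$ to $w_{i_s}$, and agent $j_s$ leads from $w_{i_s}$ to $v$. Applying Lemma 8 repeatedly, we obtain a path
$$y_0\;R'_1\;z_1\;R'_{j_1}\;y_1\;R'_1\;z_2\;\cdots\;z_d\;R'_{j_d}\;y_d$$
in $\mathsf K'$ with $z_s\equiv_{Y_{s-1}}w_{i_s}$ and $y_s\equiv_{Y_s}v$. In particular, $q$ holds at every $y_s$. By the same lemma,
$$Y_s=Y_{s-1}\cap\alpha'_{j_s}(z_s).\tag{3}$$
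One more application gives, for each $x\in W$, a world $e(f,x)\in R'_1(y_d)$ with $e(f,x)\equiv_{Y_f}x$.

*Walking backwards.* Let $g\in\mathcal F$ and $Z=\{q,p_g\}$. We claim:
$$\text{if }e(f,x)\text{ is }Z\text{-equivalent to some world of }\mathsf K_{n,k},\text{ then }g\supseteq f.\tag{4}$$

By symmetry, $y_d\in R'_1(e(f,x))$. Agent $1$ is everywhere aware of $Z$ in $\mathsf K_{n,k}$, so by Lemma 8, $y_d$ is $Z$-equivalent to some world of that model. Since $q$ holds at $y_d$, that world is $v$.

Now suppose $y_s\equiv_Zv$ with $s\ge1$. By symmetry, $z_s\in R'_{j_s}(y_s)$. As $\alpha_{j_s}(v)=At$, Lemma 8 makes $z_s$ $Z$-equivalent to $u_{j_s}$ or to $v$. In either case $p_g\in\alpha'_{j_s}(z_s)$. By symmetry again, $y_{s-1}\in R'_1(z_s)$, and the argument used for $y_d$ gives $y_{s-1}\equiv_Zv$.

By downward induction, $p_g\in\alpha'_{j_s}(z_s)$ for all $s$. So (3) gives $p_g\in Y_f$, which proves (4).

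*Counting.* Suppose $e(f,x)=e(g,x')$. This world is $\{q,p_g\}$-equivalent to $x'$, so $g\supseteq f$ by (4). Exchanging roles gives $f=g$, and then $x\equiv_{Y_f}x'$.

The worlds in
$$G_f=\{v\}\cup\{u_j:j\in J\}\cup\{w_i:i\notin\operatorname{dom}f\}$$
are pairwise not $Y_f$-equivalent. The atom $q$ singles out $v$. Among the others, $u_j$ is the only one at which agent $j$ is aware of $p_f$. For distinct $i,i'\notin\operatorname{dom}f$, let $h=f\cup\{i\mapsto2\}$. Then $p_h\in Y_f$, and agent $2$ is aware of $p_h$ at $w_i$ but not at $w_{i'}$.

So the worlds $e(f,x)$, for $f\in\mathcal F$ and $x\in G_f$, are all distinct. Each $i\in I$ lies outside the domain of $k^{n-k-1}$ functions. Hence their number is
$$k\cdot k^{n-k}+(n-k)\,k^{n-k-1}=(n+k^2-k)\,k^{n-k-1}.\qquad∎$$

*Remark 25.* The construction uses exponentially many atoms, but for two agents $n-1$ atoms suffice. Keep only $q$ and, for each $i\in I$, the atom $p_i:=p_g$ with $\operatorname{dom}g=I\setminus\{i\}$.

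Then $p_i\in Y_f$ iff $i\notin\operatorname{dom}f$, so applying (4) to these atoms still forces $f=g$ in the counting step. Moreover, $w_i$ is the only world at which agent $2$ is unaware of $p_i$, so the worlds of $G_f$ remain inequivalent. The resulting bound $(n+2)2^{n-3}$ is within a factor of $4$ of the bound $n2^{n-1}$ that [7] gives for this vocabulary.

## 7 Models without Symmetry

Without symmetry the exponential cost disappears, and Kripke lattice models become more economical than FH models. The reason is that Mon allows awareness to grow along a relation.

### 7.1 Kripke Lattice Models

Proposition 12 already gives reflexive and transitive models on the top space. The Euclidean case costs no more.

**Proposition 26.** *Every anchored model is represented by a serial, transitive and Euclidean Kripke lattice model on the same worlds.*

*Proof.* Replace $R_a$ by $R'_a(w)=R_a(t_a(w))$. Each $v\in R'_a(w)$ is $a$-settled, so $R'_a(v)=R_a(v)=R'_a(w)$. Also $\alpha_a(v)=\alpha_a(t_a(w))\supseteq\alpha_a(w)$. This gives the three relational properties and Mon.

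For $\psi$ over $\alpha_a(w)$, in the original model $w\vDash K_a\psi$ iff $t_a(w)\vDash K_a\psi$, that is, iff $\psi$ holds throughout $R'_a(w)$. For other $\psi$, the formula $K_a\psi$ fails at $w$ in both models. So satisfaction is preserved, by induction. ∎

### 7.2 FH Models

**Proposition 27.** *Every anchored model with $n$ worlds is represented by a serial, transitive and Euclidean FH model with at most $kn^2+n$ worlds, and by a reflexive and transitive FH model of the same size.*

*Proof.* For each $a$ and $w$, let $E_{a,w}=\{(x,a,w):x\in R_a(t_a(w))\}$. The new worlds are those of $W$ and of the sets $E_{a,w}$. A world $z\in W$ has *origin* $z$ and *scope* $At$. A world $z=(x,a,w)$ has origin $x$ and scope $\alpha_a(w)$. Each world inherits the valuation of its origin.

Given $z$ with origin $x$ and an agent $b$, let $y=w$ if $z\in E_{b,w}$ for some $w$, and let $y=x$ otherwise. Put
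$$R'_b(z)=E_{b,y},\qquad\alpha'_b(z)=\alpha_b(y).$$
All members of $E_{b,y}$ have these same $b$-successors and this same awareness set. So we obtain a serial, transitive and Euclidean FH model. Adding all loops gives a reflexive and transitive one.

We show by induction that in both models, $z$ agrees with its origin $x$ on formulas over its scope. Consider $K_b\psi$.

First, $x$ and $y$ agree on $K_b\psi$. This is trivial if $y=x$. Otherwise $z\in E_{b,y}$, so $\psi$ is over $\alpha_b(y)$. Then $y$ agrees on $K_b\psi$ with $t_b(y)$, which has the same $b$-successors and awareness set as $x$.

If $\psi$ is not over $\alpha_b(y)$, then $K_b\psi$ fails at both $z$ and $y$. If it is, the induction hypothesis applies throughout $E_{b,y}$. So $\psi$ holds throughout $E_{b,y}$ iff $t_b(y)\vDash K_b\psi$, iff $y\vDash K_b\psi$. This settles the model without added loops.

The loop at $z$ changes nothing. Indeed, if $x\vDash K_b\psi$, then $t_b(x)$ satisfies $K_b\psi$ and hence $\psi$. So $x\vDash\psi$, and $z\vDash\psi$ by the induction hypothesis. ∎

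**Proposition 28.** *For each $n\geq1$, there is an anchored model with $n$ worlds such that every FH model and every symmetric Kripke lattice model representing it has at least $\lfloor(n+1)^2/4\rfloor$ worlds.*

*Proof.* Let $m=\lceil n/2\rceil$ and $l=n-m$. Take worlds $x_1,\dots,x_m,y_1,\dots,y_l$ and distinct atoms $q_1,\dots,q_m,p_1,\dots,p_l$. At $x_i$ only $q_i$ is true, and at $y_j$ only $q_1$ is true. Let $R_1(z)=\{x_1,\dots,x_m\}$ for all $z$, and
$$\alpha_1(x_i)=At,\qquad\alpha_1(y_j)=\{q_1,\dots,q_m,p_j\}.$$
Any other agents have the universal relation and empty awareness sets. By Remark 10, the model is anchored, with $t_1(y_j)=x_1$.

By Lemma 8, a finite representing model realizes each of the $l+1$ awareness sets of agent $1$ at a world that has $m$ $1$-successors with different valuations. In both model classes, these successors have that same awareness set. So there are at least $m(l+1)=\lfloor(n+1)^2/4\rfloor$ worlds. ∎

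## 8 The Optimal $\mathcal L$-Equivalence of HMS, Kripke Lattice and FH Models

Let $C$ be a subset of $\{$serial, reflexive, transitive, Euclidean, symmetric$\}$. Say that $C$ **entails symmetry** if it contains "symmetric", or both "reflexive" and "Euclidean".

Let $\mathrm{kl}_C(n)$ be the least number such that every HMS model with at most $n$ top states is represented by a Kripke lattice model with the properties in $C$ and at most that many worlds. Define $\mathrm{fh}_C(n)$ in the same way for propositionally determined FH models.

**Theorem 29.** *Let there be $k$ agents and countably infinitely many atoms, and let $n\ge1$.*

1. *If $C$ entails symmetry and $n\ge k\ge2$, then both $\mathrm{kl}_C(n)$ and $\mathrm{fh}_C(n)$ lie between*
$$n\,k^{n-k-1}\qquad\text{and}\qquad n\cdot\min(2k^n,B_n).$$
*In particular, both are $\Theta(nk^n)$ for fixed $k$.*
2. *If $C$ entails symmetry and $k=1$, both lie between $\lfloor(n+1)^2/4\rfloor$ and $n^2$.*
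3. *If $C$ does not entail symmetry, then*
$$\mathrm{kl}_C(n)=n\qquad\text{and}\qquad\lfloor(n+1)^2/4\rfloor\le\mathrm{fh}_C(n)\le kn^2+n.$$
4. *An HMS model with infinite top space $T$ is represented by a partitional Kripke lattice or FH model with $|T|$ worlds.*
5. *Every partitional Kripke lattice or FH model with $n$ worlds is represented by an HMS model with at most $n2^{kn}$ states in all, and this bound is exact in the worst case.*

*Proof.* By Propositions 12 and 15, we may replace HMS models with at most $n$ top states by anchored models with at most $n$ worlds.

Partitional models have all five properties, so Proposition 20 gives the upper bounds in items 1 and 2. The lower bounds follow from Lemma 23 with Proposition 24, and from Proposition 28, respectively.

If $C$ does not entail symmetry, it is contained in $\{$serial, reflexive, transitive$\}$ or in $\{$serial, transitive, Euclidean$\}$. Propositions 12 and 26 then give $\mathrm{kl}_C(n)\le n$. A partitional model with $n$ different valuations shows that equality holds. The bounds on $\mathrm{fh}_C(n)$ are Propositions 27 and 28.

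Items 4 and 5 are Propositions 21 and 16. ∎

*Remark 30.* The lower bounds do not depend on unusual lattices. Taking $\mathcal X=2^{At}$ in Definition 14 yields HMS models with one space for each set of atoms, as in [2,7]. The lower bound in item 1 also holds when only a single designated top state has to be represented.

*Remark 31.* The bound $nB_n\le n^{n+1}$ holds for any number of agents. Its exponent is asymptotically optimal: for $k=\lceil n/\ln n\rceil$, the lower bound in item 1 is $n^{(1-o(1))n}$.

## 9 Concluding Remarks

We have determined the worst-case cost of the $\mathcal L$-equivalence of HMS, Kripke lattice and FH models, up to factors depending only on the number of agents. Belardinelli and Rendsvig ask which HMS properties are responsible for symmetry of the accessibility relations. It turns out that the five properties together do not yield it. On a finite top space they yield reflexivity, transitivity and anchoring, and with two or more agents, restoring symmetry can take exponentially many worlds.

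Three questions remain open.

First, the bounds in item 1 of Theorem 29 differ by a factor of up to $2k^{k+1}$. We do not know the leading constant, even for two agents.

Second, for three or more agents our lower bound uses exponentially many atoms. Remark 25 shows that linearly many suffice for two agents, but the joint dependence on worlds, agents and atoms is unknown in general.

Third, our bounds concern the worst case. For a given HMS model, it would be useful to know the complexity of finding a smallest partitional representation, or of deciding whether one exists that is no larger than the top space.
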